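\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\pad}{pad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Order-optimal codes for reconstructing multiple strings from prefix-suffix compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In polymer-based storage, several strings may be read together, in which case only the pooled compositions of their prefixes and suffixes are observed. We determine, up to a constant factor, the largest rate of a code from which any $h$ codewords can be reconstructed in this way. For binary strings it is $\Theta(\sqrt{(\log h)/h})$. Earlier constructions had rate $1/h$, and the known upper bound exceeded $1/2$. More generally, fix an alphabet size $q$ and a number $\tau<1/2$, and let the compositions at a fraction $\tau$ of the lengths be corrupted arbitrarily. For large $h$, the optimal rate lies between two multiples of $(1-2\tau)((\log h)/h)^{1/q}$, with constants that depend only on $q$. We also construct codes whose rate has the same order in $h$ and which, for fixed $q,\tau,h$, can be encoded and decoded in deterministic polynomial time.
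\end{abstract}

\section{Introduction}

Synthetic polymers can store digital information at very high density. A string is written as a chain of monomers of different masses, and it is read by a tandem mass spectrometer, which breaks copies of the chain and weighs the fragments \cite{ouahabi}. The mass of a fragment reveals its composition, i.e., the number of times each symbol occurs in it, but not the order of the symbols. When several polymers are read together, the instrument also does not reveal which fragment came from which polymer. It is therefore natural to ask how much information each polymer can carry if $h$ of them are to be read at once.

Reconstruction of one string from the compositions of all its substrings was studied in \cite{acharya}, and codes for this problem were designed in \cite{pattabiraman}. A single break produces only a prefix and a suffix, which led Gabrys, Pattabiraman, and Milenkovic \cite{gabrys} to introduce \emph{$h$-multicomposition codes}. These are codes in which any set of at most $h$ codewords is determined by the multiset union of its prefix and suffix compositions. They asked for the largest rate of such a code. They constructed binary codes of rate $1/h$ and proved the upper bound $(h+2)/(2h+2)$ for even $h$.\footnote{The conference version \cite{gabrysconf} stated an upper bound of $1/h$. That statement was corrected in \cite{gabrys}.} To our knowledge, it was not known whether the optimal rate tends to zero with $h$. The construction in \cite{gabrys} uses the compositions only to find the real-valued sum of the strings, and then relies on a binary $B_h$ code; see also \cite{sima}. The best binary $B_h$ codes have rate of order $(\log h)/h$ (see \cite{gu,gabrys}), so this approach cannot go beyond that order.

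Without coding, the strings that are determined up to reversal by their prefix-suffix compositions were characterized in \cite{ye}. Yang and Chen \cite{yang} extended the characterization to multisets of strings of equal weight. They represent each string by the graph of its running weight, observe that the compositions count the graphs passing through each point of a grid, and trace ambiguity to graphs that repeatedly meet and separate. They also asked for schemes of low redundancy that allow multiple strings to be recovered efficiently from erroneous compositions. Chen \cite{chen} subsequently gave a joint encoding of $h$ strings at rate $1/(h+1)$ and combined it with good binary codes to correct a linear number of errors.

In this paper, we determine the order of the optimal rate. For binary strings drawn from a common code, we show that it lies between
\[
\Big(\frac18-o(1)\Big)\sqrt{\frac{\log_2 h}{h}}\quad\text{and}\quad (1+o(1))\sqrt{\frac{\log_2 h}{h}}
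\]
as $h\to\infty$. Thus, for large $n$, one readout of $h$ strings of length $n$ can deliver on the order of $n\sqrt{h\log h}$ bits, compared with about $n$ bits in \cite{gabrys,chen}. The result extends to every fixed alphabet size $q$, with the square root replaced by a $q$-th root, and to every fixed fraction $\tau<1/2$ of errors in the model of \cite{chen}, with both bounds multiplied by $1-2\tau$. The upper bound makes no assumption on the weights, while the lower bound is attained by strings of constant weight. In the error-free case we also find the order of the logarithm of the largest code size for all $n$ and $h$, and for two binary strings we raise the achievable rate from $1/2$ to $0.63$. Finally, we address the question of \cite{yang} with deterministic codes that correct a fraction $\tau$ of errors and whose rate has the optimal order in $h$. Their running time is polynomial in $n$, with a degree that depends on $q$, $\tau$, and $h$.

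Our analysis uses the picture of \cite{yang}, in which strings are lattice paths and the readout counts the paths through each point. Paths that are spread over many points produce many counts, and hence much information. However, every large code has a large subcode whose paths stay close together. The optimal rate is set by the balance between these two effects.

Section~\ref{sec:n} defines the problem and collects some preliminaries. Section~\ref{sec:rate} proves the bounds on the rate, and Section~\ref{sec:alg} presents the efficient codes. Section~\ref{sec:end} lists some remaining questions. Two proofs are deferred to the appendices.

\section{Notation and preliminaries}\label{sec:n}

Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$. Let $q\geq2$ and $\Sigma=\{0,\ldots,q-1\}$. The \emph{composition} of a string $\bm t$ over $\Sigma$ is the vector $\comp(\bm t)\in\Z^q$ whose coordinate $a\in\Sigma$ is the number of occurrences of $a$ in $\bm t$. The unit vectors of $\Z^q$ are $\bm e_0,\ldots,\bm e_{q-1}$. We write $\bm t[l]$ for the prefix of length $l$. The points $\comp(\bm t[l])$, $l=0,1,2,\ldots$, form the \emph{path} of $\bm t$. It starts at the origin, and each step adds a unit vector.

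\begin{defn}
Let $U$ be a multiset of strings in $\Sigma^n$. For $l\in[n]$, let $P_l(U)$ be the multiset of compositions of their length-$l$ prefixes, and let $M_l(U)$ be the multiset union of $P_l(U)$ with the compositions of their length-$l$ suffixes. The \emph{prefix-suffix compositions} of $U$ are $M(U)=(M_l(U))_{l\in[n]}$.
\end{defn}

We use the error model of \cite{chen}. A readout is a sequence $Y=(Y_l)_{l\in[n]}$, where $Y_l$ is any finite multiset of compositions of strings of length $l$. The distance between two readouts is $d(Y,Y')=|\{l\mid Y_l\neq Y'_l\}|$. One error may thus insert, delete, or alter any number of compositions of one length.

\begin{defn}\label{def:code}
Let $h\geq2$ and $0\leq 2t<n$. A \emph{mixture} from $\C\subset\Sigma^n$ is a nonempty multiset of at most $h$ elements of $\C$. The set $\C$ is an \emph{$(h,t)$-code} if $d(M(U),M(U'))>2t$ for any two distinct mixtures $U,U'$. Let $A_q(n,h,t)$ be the largest size of such a code, and for $0\leq\tau<1/2$ let
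\[
R_q(h,\tau)=\limsup_{n\to\infty}\frac1n\log A_q(n,h,\lfloor\tau n\rfloor).
\]
\end{defn}

In other words, every mixture from an $(h,t)$-code can be reconstructed in the presence of $t$ errors.

\begin{remark}
As in \cite{yang}, a mixture may contain repeated strings, whereas \cite{gabrys} considers only distinct strings. Our upper bound on the rate uses only sets of exactly $h$ distinct strings, so the bounds on the rate hold under either convention. It does use the assumption that the strings are chosen freely from a common code, and it does not apply to the joint encoding considered in \cite{chen}.
\end{remark}

It is easier to work with prefixes alone. As in \cite{gabrys}, we use Dyck-like strings to tell prefixes from suffixes. The \emph{excess} of a string, or of its composition, is the number of ones minus the number of zeros.

\begin{defn}
Let $a>0$. A set $\C\subset\Sigma^n$ is \emph{$(h,a)$-separating} if, for any two distinct mixtures $U,U'$, we have $P_l(U)=P_l(U')$ for fewer than $a$ lengths $l\in[n]$. It is \emph{balanced} if all its strings have the same composition, this composition has excess zero, and every nonempty proper prefix of every string has positive excess.
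\end{defn}

\begin{prop}\label{prop:dyck}
A balanced $(h,(1-2\tau)n)$-separating set is an $(h,\lfloor\tau n\rfloor)$-code.
\end{prop}
\begin{proof}
Nonempty proper suffixes have negative excess. So for $l<n$, the multiset $P_l(U)$ consists of the elements of $M_l(U)$ with positive excess. Also, $M_n(U)$ consists of two copies of $P_n(U)$. Hence $M_l(U)\neq M_l(U')$ whenever $P_l(U)\neq P_l(U')$, which happens for more than $2\tau n$ lengths.
\end{proof}

Strings whose paths stay near the diagonal can be balanced cheaply. Let $n'$ be a multiple of $q$ and let $\Delta=\lceil (n')^{2/3}\rceil$. Call $\bm u\in\Sigma^{n'}$ \emph{typical} if, for all $l$, every coordinate of $\comp(\bm u[l])$ is within $\Delta$ of $l/q$. For such $\bm u$, define
\[
\pad(\bm u)=1^{4\Delta+1}\,\bm u\,\bm v\,0^{4\Delta+1},
\]
where $\bm v$ is the nondecreasing string for which every symbol occurs exactly $n'/q+\Delta$ times in $\bm u\bm v$.

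\begin{prop}\label{prop:pad}
If $\C$ is an $(h,a)$-separating set of typical strings of length $n'$, then $\pad(\C)$ is a balanced $(h,a+n-n')$-separating set of strings of length $n=n'+(q+8)\Delta+2$.
\end{prop}
\begin{proof}
The padded strings have a common composition of excess zero. Every prefix of $\bm u$ has excess at least $-2\Delta$, and $\bm v$ has at most $2\Delta$ zeros. So the running excess is positive up to the end of $\bm v$, where it equals $4\Delta+1$, and it reaches zero only at the last symbol. For $l\in[n']$, two padded mixtures have the same prefix compositions at length $4\Delta+1+l$ exactly when the original mixtures do at length $l$.
\end{proof}

We will need two standard inequalities. An integer-valued random variable $X$ with variance $\sigma^2$ has entropy \cite{cover}
\begin{align}
H(X)\leq\tfrac12\log\big(2\pi e(\sigma^2+\tfrac1{12})\big).\label{eq:entropy}
\end{align}
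Next, let $z_1,\ldots,z_f$ be nonzero integers and let $\xi_1,\ldots,\xi_f$ be independent fair bits. Erd\H{o}s's form of the Littlewood--Offord inequality \cite{erdos} states that, for every integer $y$,
\begin{align}
\Pr\Big[\sum_{j=1}^f z_j\xi_j=y\Big]\leq 2^{-f}\binom{f}{\lfloor f/2\rfloor}.\label{eq:LO}
\end{align}
The right-hand side is at most $(f+1)^{-1/2}$, and it is at most $1/2$ when $f\geq1$.

\section{The order of the optimal rate}\label{sec:rate}

Let $\gamma_q=(q\log q)/(q-1)$, and define
\[
c_q=\tfrac12(8\cdot q!)^{-1/q},\qquad C_q=\gamma_q(2\gamma_q)^{-1/q}.
\]
In particular, $c_2=1/8$ and $C_2=1$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $q\geq2$ and $0\leq\tau<1/2$. As $h\to\infty$,
\[
(c_q-o(1))(1-2\tau)\Big(\frac{\log h}{h}\Big)^{1/q}\leq R_q(h,\tau)\leq(C_q+o(1))(1-2\tau)\Big(\frac{\log h}{h}\Big)^{1/q}.
\]
The lower bound is attained by codes in which all strings have the same composition.
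\end{theorem}

In the absence of errors, the same arguments allow $h$ to grow with $n$. The details are in Appendix~\ref{app:finite}.

\begin{theorem}\label{thm:finite}
For all $n,h\geq2$, with implied constants that depend only on $q$,
\[
\log A_q(n,h,0)=\Theta\Big(n\Big(\frac{\log h}{h}\Big)^{1/q}+\log n\Big).
\]
\end{theorem}

\subsection{Upper bound}

To see the idea, consider binary strings without errors, and cut the plane into squares of side $s$. A path passes through about $n/s$ squares, and there are about $2^{n/s}$ possibilities for the sequence of squares. So by giving up $1/s$ in rate, we may assume that all codewords pass through the same squares. The readout then consists of about $ns$ counts, each carrying $O(\log h)$ bits, and these bits are shared by $h$ strings. The rate is therefore at most $1/s+O(s(\log h)/h)$, and it remains to choose $s$.

The first step is a lattice version of the Kolmogorov--Tikhomirov covering of Lipschitz functions \cite{KT}. The second is the usual information bound for coin weighing, which goes back to \cite{ER}.

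\begin{lemma}\label{le:upper}
Let $0\leq2t<n$, and let $\C\subset\Sigma^n$ satisfy $d(M(U),M(U'))>2t$ for any two distinct $h$-element subsets $U,U'$. Let $s$ be a positive integer, $k=\lceil(n-2t)/2\rceil$, and $j=\lfloor k/s\rfloor$. Then
\[
\log|\C|\leq 2j\log q+\frac{(j+1)s^q}{h}\log\Big(2\pi e\Big(\frac{h}{s^{q-1}}+\frac1{12}\Big)\Big)+q\log(n+1)+\log(2h).
\]
\end{lemma}
\begin{proof}
For $\bm y\in\Z^q$, the \emph{cell} with index $\bm y$ is $s\bm y+\{0,\ldots,s-1\}^q$. A \emph{ribbon} is a union of $j+1$ cells whose indices start at the origin and increase by one unit vector at a time. There are $q^j$ ribbons, each with $(j+1)s^q$ points. Whenever a path changes cell, the index increases by a unit vector. After $k$ steps, the coordinates of the index sum to at most $k/s$. Hence the first $k$ steps of any path lie in a ribbon.

Assign to each codeword its composition, a ribbon containing the first $k$ steps of its path, and a ribbon containing the first $k$ steps of the path of its reversal. Some triple $(\bm w,\Gamma_1,\Gamma_2)$ is assigned to all strings of a subcode $\C'$ with
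\begin{align}
|\C'|\geq|\C|\,(n+1)^{-q}q^{-2j}.\label{eq:subcode}
\end{align}
If $|\C'|<h$ we are done, because $2\pi e/12>1$. Otherwise, take $h$ disjoint subsets of $\C'$, each of size $\lfloor|\C'|/h\rfloor\geq|\C'|/(2h)$. Form a random set $U$ by choosing one string uniformly and independently from each subset. Then $H(U)\geq h\log(|\C'|/(2h))$.

For $\bm x\in\Gamma_1$, count the strings in $U$ that have a prefix with composition $\bm x$ and length in $[k]$. For $\bm x\in\Gamma_2$, do the same with suffixes. We claim that these $B=2(j+1)s^q$ counts determine $U$. They clearly determine $M_l(U)$ for $l\leq k$. Since all strings have composition $\bm w$, the multiset $M_n(U)$ is fixed, and $M_{n-l}(U)$ is the image of $M_l(U)$ under $\bm x\mapsto\bm w-\bm x$ for $0<l<n$; this is the symmetry used in \cite{yang}. So two sets with equal counts have readouts that differ only at lengths $l$ with $k<l<n-k$. There are at most $2t$ such lengths, and the claim follows.

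Each count is a sum of independent indicators, so its variance is at most its mean. The means add up to $2hk$, and $2hk/B\leq h/s^{q-1}$. By subadditivity of entropy, \eqref{eq:entropy}, and concavity of the logarithm,
\[
h\log\frac{|\C'|}{2h}\leq H(U)\leq\frac B2\log\Big(2\pi e\Big(\frac{h}{s^{q-1}}+\frac1{12}\Big)\Big).
\]
Combining this with \eqref{eq:subcode} proves the lemma.
\end{proof}

Letting $n\to\infty$ in Lemma~\ref{le:upper}, we obtain for all $h\geq2$ and all integers $s\geq1$
\begin{align}
R_q(h,\tau)\leq(1-2\tau)\Big[\frac{\log q}{s}+\frac{s^{q-1}}{2h}\log\Big(2\pi e\Big(\frac{h}{s^{q-1}}+\frac1{12}\Big)\Big)\Big].\label{eq:upper}
\end{align}
For example, $s=14$ gives $R_2(1000,0)<0.144$. Now take $s=\lceil(2\gamma_qh/\log h)^{1/q}\rceil$. The last logarithm in \eqref{eq:upper} is then $(1/q+o(1))\log h$, so the bracket equals $(\log q+\gamma_q/q+o(1))/s=(\gamma_q+o(1))/s$. This proves the upper bound in Theorem~\ref{thm:main}.

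\subsection{Lower bound}\label{sec:lower}

The upper bound suggests that a good code should have very few paths in any narrow region. Uniformly random strings are poorly suited to this, since their paths need about $s^2$ steps to spread over a distance $s$. We instead let each path choose a new random direction at regular intervals, so that it spreads at a linear speed. Let
\[
L=\Big\lceil\Big(\frac{8\cdot q!\,h}{\log h}\Big)^{1/q}\Big\rceil,\qquad V=\binom{L+q-1}{q-1}.
\]
Since $V\geq L^{q-1}/(q-1)!$ and $\log L=(1/q+o(1))\log h$, we have
\begin{align}
V\geq L,\qquad LV\log L\geq(8-o(1))h\quad\text{as }h\to\infty.\label{eq:LV}
\end{align}

\begin{defn}
A \emph{drifting string} of length $mL$ consists of $m$ independent blocks of length $L$. To generate a block, choose a \emph{bias} $\bm\beta=(\beta_0,\ldots,\beta_{q-1})$ uniformly from the simplex of probability distributions on $\Sigma$, and then draw $L$ independent symbols from $\bm\beta$.
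\end{defn}

By the Dirichlet integral, a block has any given composition $\bm x$ with probability
\begin{align}
\frac{L!}{\prod_a x_a!}\cdot\frac{(q-1)!\prod_a x_a!}{(L+q-1)!}=\frac1V.\label{eq:uniform}
\end{align}

The difference of two distinct mixtures of equal size is an integer combination of between $2$ and $2h$ strings. Accordingly, fix $2\leq r\leq2h$ and nonzero integers $z_1,\ldots,z_r$. Let $\bm u_1,\ldots,\bm u_r$ be independent drifting strings, and put $X_j(l)=\comp(\bm u_j[l])$. We say that $l\in[mL]$ is a \emph{collision} if
\begin{align}
\sum_{j:\,X_j(l)=\bm y}z_j=0\quad\text{for all }\bm y\in\Z^q.\label{eq:collision}
\end{align}
Let $Z_i$ be the number of collisions in block $i$, i.e., with $(i-1)L<l\leq iL$. Let $\mathcal B_i$ be the $\sigma$-field generated by the biases and symbols of the first $i$ blocks of all $r$ strings.

We use the randomness at two scales. The first proposition says that the preceding block spreads the paths out.

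\begin{prop}\label{prop:spread}
Let $i\geq2$ and $(i-1)L\leq l\leq iL$. Given $\mathcal B_{i-2}$, the strings and their biases are independent for different $j$, and each $X_j(l)$ has at most $(2L+1)^q$ possible values, each of probability at most $1/V$.
\end{prop}
\begin{proof}
The increment $X_j(l)-X_j((i-2)L)$ is the composition of a string of length at most $2L$. It is the sum of the composition of block $i-1$, which is distributed as in \eqref{eq:uniform}, and an independent vector. Both are independent of $\mathcal B_{i-2}$.
\end{proof}

The next lemma says that, once the paths are spread out, a single further step is unlikely to produce a collision. Fix a block $i$ and a number $0<\eta<1/2$. Call a string \emph{active} if its bias in block $i$ satisfies $\min\{\beta_0,\beta_1\}\geq\eta$. Since $\Pr[\beta_0<\eta]=1-(1-\eta)^{q-1}$, a string is inactive with probability at most $2q\eta$. For $l$ in block $i$, let $\mathcal G_l$ be generated by the biases of the first $i$ blocks and all symbols before position $l$. Let $p_l$ be the conditional probability, given $\mathcal G_l$, that $l$ is a collision.

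\begin{lemma}\label{le:step}
Let $r_{\bm x}$ be the number of active strings with $X_j(l-1)=\bm x$. Then
\[
p_l\leq\prod_{\bm x:\,r_{\bm x}>0}\min\big\{2^{-\eta},(\eta r_{\bm x})^{-1/2}\big\}.
\]
\end{lemma}
\begin{proof}
Generate the $l$-th symbol of each active string as follows. With probability $2\eta$ the string is declared \emph{free}, and its symbol is a fair bit. Otherwise its symbol is drawn from $(\bm\beta-\eta\bm e_0-\eta\bm e_1)/(1-2\eta)$. Condition on $\mathcal G_l$, on the set of free strings, and on the $l$-th symbols of all other strings.

Let $f_{\bm x}$ be the number of free strings with $X_j(l-1)=\bm x$, and let $W_{\bm x}$ be the sum of $z_j$ over those among them whose bit is $1$. The sum in \eqref{eq:collision} equals $W_{\bm y-\bm e_1}-W_{\bm y-\bm e_0}$ plus a constant depending on $\bm y$. The difference of two finitely supported solutions $(W_{\bm x})$ of these equations is invariant under translation by $\bm e_1-\bm e_0$, and is therefore zero. So a collision prescribes the value of every $W_{\bm x}$. These variables are independent, and by \eqref{eq:LO} the probability of a collision is at most $\prod_{\bm x}\psi(f_{\bm x})$, where $\psi(f)=2^{-f}\binom{f}{\lfloor f/2\rfloor}$.

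Given $\mathcal G_l$, the $f_{\bm x}$ are independent binomial variables with parameters $r_{\bm x}$ and $2\eta$. If $r_{\bm x}>0$, then $f_{\bm x}\geq1$ with probability at least $2\eta$, so $\E\psi(f_{\bm x})\leq1-\eta\leq2^{-\eta}$. Moreover, by Jensen's inequality,
\[
\E\psi(f_{\bm x})\leq\Big(\E\frac1{f_{\bm x}+1}\Big)^{1/2}\leq\big(2\eta(r_{\bm x}+1)\big)^{-1/2}\leq(\eta r_{\bm x})^{-1/2}.\qedhere
\]
\end{proof}

Combining the two scales gives the key estimate.

\begin{lemma}\label{le:block}
There are rational numbers $\delta_h\in(0,1]$, depending only on $q$ and $h$, such that $\delta_h\to0$ as $h\to\infty$ and
\[
\E\big[2^{rZ_i/L}\mid\mathcal B_{i-2}\big]\leq2^{\delta_hr}
\]
for all $2\leq i\leq m$, all $2\leq r\leq2h$, and all nonzero integers $z_1,\ldots,z_r$.
\end{lemma}
\begin{proof}
Since $Z_i\leq L$, the inequality always holds with $\delta_h=1$, so we may assume that $h$ is large. All probabilities below are conditional on $\mathcal B_{i-2}$. Asymptotic notation refers to $h\to\infty$ and is uniform in $i$, $r$, the $z_j$, and the conditioning.

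First consider the case $r\leq L/\log L$. At a collision $l$, no point is occupied by exactly one string. So at least $r/2$ indices $j$ satisfy $X_j(l)\in\{X_1(l),\ldots,X_{j-1}(l)\}$. By Proposition~\ref{prop:spread} and a union bound over the set of these indices, this has probability at most $2^r(r/V)^{r/2}\leq(4/\log L)^{r/2}$. Convexity gives $2^{rZ_i/L}\leq1+2^rZ_i/L$. Hence
\[
\E\,2^{rZ_i/L}\leq1+(16/\log L)^{r/2}=1+o(1),
\]
which suffices.

Now consider the case $r>L/\log L$. Put
\[
\eta=(\log L)^{-3},\qquad\lambda=r/L+\log L,
\]
and note that $\lambda=o(r)$ and $\lambda\leq(2+o(1))h/L$. Call a length $l$ in block $i$ \emph{bad} if $p_l>2^{-\lambda}$. We will show that
\begin{align}
\Pr[\text{block $i$ contains a bad length}]\leq2^{-r+o(r)}.\label{eq:bad}
\end{align}

Suppose that $l$ is bad, and call a point $\bm x$ \emph{heavy} if $r_{\bm x}\geq\eta^2L$. By Lemma~\ref{le:step} and \eqref{eq:LV}, the number of heavy points is at most
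\begin{align}
K:=\frac{2\lambda}{\log(\eta^3L)}\leq\frac{(4+o(1))h}{L\log L}\leq\Big(\frac12+o(1)\Big)V.\label{eq:K}
\end{align}
The same lemma shows that at most $\lambda/\eta$ points have $r_{\bm x}>0$. So the number of active strings at points that are not heavy is at most
\[
\lambda\eta L=\eta r+\frac{L}{(\log L)^2}\leq\frac{2r}{\log L}.
\]
Consequently, there exist a set $S$ of at most $K$ points and a set $J\subset[r]$ of size $\lfloor2r/\log L\rfloor$ such that
\begin{align}
\text{for every $j\notin J$, the string $\bm u_j$ is inactive or $X_j(l-1)\in S$.}\label{eq:SJ}
\end{align}

We take a union bound over $S$ and $J$. By Proposition~\ref{prop:spread}, the points of $S$ may be taken from a fixed set of size at most $2h(2L+1)^q=L^{O(1)}$. So the number of choices for $S$ is $2^{O(K\log L)}=2^{O(\lambda)}=2^{o(r)}$. The number of choices for $J$ is also $2^{o(r)}$. For fixed $S$ and $J$, the conditions in \eqref{eq:SJ} are independent, and each holds with probability at most $2q\eta+K/V\leq1/2+o(1)$, by Proposition~\ref{prop:spread} and \eqref{eq:K}. Thus $l$ is bad with probability at most $2^{-r+o(r)}$. Since the block has $L=2^{o(r)}$ lengths, \eqref{eq:bad} follows.

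Let $I_l$ be the indicator that $l$ is a collision and is not bad. Whether $l$ is bad is determined by $\mathcal G_l$, as are the earlier indicators. Moreover,
\[
\E\big[2^{rI_l/L}\mid\mathcal G_l\big]\leq1+2^{r/L}2^{-\lambda}=1+1/L.
\]
Conditioning successively on the lengths of the block gives $\E\,2^{(r/L)\sum_lI_l}\leq(1+1/L)^L\leq e$. If no length is bad, then $Z_i=\sum_lI_l$, and in any case $2^{rZ_i/L}\leq2^r$. Therefore, by \eqref{eq:bad},
\[
\E\,2^{rZ_i/L}\leq e+2^r\cdot2^{-r+o(r)}=2^{o(r)}.\qedhere
\]
\end{proof}

We can now select a code at random.

\begin{lemma}\label{le:random}
Let $0<a\leq mL$, and let $T\subset\Sigma^{mL}$ contain a drifting string with probability at least $1/2$. Then $T$ contains an $(h,a)$-separating set of size
\[
N=\Big\lfloor\frac{2^{\mu}}{16h}\Big\rfloor,\qquad\text{where }\mu=\frac12\Big(\frac aL-\delta_hm-1\Big).
\]
\end{lemma}
\begin{proof}
First fix $r$ and $z_1,\ldots,z_r$ as above, and let $Z=Z_1+\cdots+Z_m$. Write $Z=Z_1+Z'+Z''$, where $Z'$ collects the even blocks and $Z''$ the odd blocks other than the first. Since $Z_i$ is determined by $\mathcal B_i$, Lemma~\ref{le:block} can be applied successively to blocks of the same parity. By the Cauchy--Schwarz inequality,
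\[
\E\,2^{rZ/(2L)}\leq2^{r/2}\big(\E\,2^{rZ'/L}\cdot\E\,2^{rZ''/L}\big)^{1/2}\leq2^{r(1+\delta_hm)/2}.
\]
Markov's inequality gives $\Pr[Z\geq a]\leq2^{-\mu r}$. If each string is conditioned to lie in $T$, this probability grows by a factor of at most $2^r$.

Draw $N$ independent drifting strings, each conditioned to lie in $T$. Consider the nonzero vectors $\bm z\in\Z^N$ with $\sum_jz_j=0$ and $\sum_j|z_j|\leq2h$. Say that $\bm z$ \emph{fails} if the strings in its support, with coefficients $z_j$, have at least $a$ collisions. At most $(4hN)^r$ of these vectors have a support of size $r$. So the expected number of failing vectors is at most
\begin{align}
\sum_{r=2}^{2h}(8hN2^{-\mu})^r\leq\sum_{r\geq2}2^{-r}=\frac12.\label{eq:union}
\end{align}
Fix an outcome in which no vector fails. The $N$ strings are distinct, since two equal strings with coefficients $1,-1$ would have $mL\geq a$ collisions. For distinct mixtures $U,U'$ of equal size, let $\bm z$ be the difference of their multiplicity vectors. Then $P_l(U)=P_l(U')$ exactly when $l$ is a collision for $\bm z$. For mixtures of different sizes, $P_l(U)\neq P_l(U')$ for all $l$.
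\end{proof}

\begin{lemma}\label{le:inner}
Fix $q$, $h$, and $\delta_h<\alpha\leq1$. For every sufficiently large multiple $m$ of $q$, there is a balanced $(h,\alpha n)$-separating set $\C\subset\Sigma^n$ such that, as $m\to\infty$,
\[
n=(1+o(1))mL,\qquad\frac{\log|\C|}{n}\to\frac{\alpha-\delta_h}{2L}.
\]
If $\alpha$ is rational, such a set can be found deterministically in time $2^{O(n)}$.
\end{lemma}
\begin{proof}
The compositions of the blocks are independent and bounded, with mean $(L/q,\ldots,L/q)$. By Kolmogorov's maximal inequality, a drifting string is typical with probability tending to $1$. Let $n$ be the padded length for $n'=mL$. Apply Lemma~\ref{le:random} to the set of typical strings with $a=\alpha n-(n-n')$, which is at most $n'$ and equals $(\alpha-o(1))mL$. Then apply Proposition~\ref{prop:pad}.

For the last assertion, choose the strings one at a time so that the conditional expectation of the number of failing vectors never increases. By \eqref{eq:union}, no vector fails at the end. There are $2^{O(n)}$ vectors. Each conditional failure probability is a rational number that can be computed by enumerating at most $q^{2hn}$ tuples of strings.
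\end{proof}

Take $\alpha=1-2\tau$ in Lemma~\ref{le:inner}. By Proposition~\ref{prop:dyck},
\[
R_q(h,\tau)\geq\frac{1-2\tau-\delta_h}{2L}.
\]
Since $\delta_h\to0$ and $1/(2L)=(c_q-o(1))((\log h)/h)^{1/q}$, the proof of Theorem~\ref{thm:main} is complete.

\subsection{Two binary strings}

The advantage over $B_h$ codes is already present when $h=2$. Binary $B_2$ codes have rate at most $0.5753$ \cite{cohen}, and the bounds of \cite{gabrys} for two strings are $1/2$ and $2/3$.

\begin{prop}
We have $R_2(2,0)\geq\frac13\log(16/\Lambda)>0.63$, where $\Lambda=2+4/\sqrt3$.
\end{prop}
\begin{proof}
Consider two independent uniform strings of even length $n'$, and let $d$ be the absolute difference of their prefix weights. The unordered pair of prefix weights is a Markov chain. If $d\geq1$, it has four moves of probability $1/4$, which lead to the differences $d-1,d,d,d+1$. If $d=0$, it has two moves of probability $1/4$ that keep $d=0$, and one move of probability $1/2$ that leads to $d=1$. Hence two independent pairs have the same prefix compositions at all lengths with probability $16^{-n'}(Q^{n'}\bm1)_0$, where
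\[
(Qv)_0=2v_0+4v_1,\qquad(Qv)_d=v_{d-1}+2v_d+v_{d+1}\quad(d\geq1).
\]
The sequence $(3^{-d/2})_{d\geq0}$ is an eigenvector of $Q$ with eigenvalue $\Lambda>4$. For any $K>0$, the sequence $v_d=1+K3^{-d/2}$ therefore satisfies $\bm1\leq v$ and $Qv\leq(\Lambda+2/K)v$. So the above probability is at most $(\Lambda/16+o(1))^{n'}$.

Let $0<\rho<\frac13\log(16/\Lambda)$, and draw $N=\lfloor2^{\rho n'}\rfloor$ independent uniform strings. The expected numbers of atypical strings, of pairs of equal strings, and of quadruples that form two pairs with the same prefix compositions are all $o(N)$. Delete one string from each such configuration. What remains is $(2,n')$-separating, since any other coincidence between distinct mixtures forces two of the strings to be equal. Propositions~\ref{prop:pad} and~\ref{prop:dyck} finish the proof.
\end{proof}

\section{Codes with efficient reconstruction}\label{sec:alg}

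The codes of Section~\ref{sec:lower} have no structure that helps a decoder. In this section we use them, at logarithmic length, as the inner codes of a concatenated construction.

\begin{theorem}\label{thm:efficient}
Fix $q\geq2$ and a rational $\tau\in[0,1/2)$. For every sufficiently large $h$, there is a family of $(h,\lfloor\tau n\rfloor)$-codes of constant composition and lengths $n\to\infty$ whose rate tends to
\[
\Big(\frac{c_q}{128}-o(1)\Big)(1-2\tau)^2\Big(\frac{\log h}{h}\Big)^{1/q},
\]
where $o(1)$ refers to $h\to\infty$. For fixed $q,\tau,h$, construction and encoding take deterministic time polynomial in $n$. Any mixture can be reconstructed from a readout with at most $\tau n$ errors in deterministic time polynomial in $n$ and the size of the readout.
\end{theorem}

Throughout the section, let $\alpha=(1-2\tau)/2$ and assume $\delta_h<\alpha$.

\subsection{The outer code}

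Decoding an inner block reveals only the multiset of outer symbols in that block. We need an outer code in which these multisets determine the mixture, and whose rate does not decrease with $h$. We use a nonlinear subcode of a folded Reed--Solomon code \cite{GR}.

Let $\nu$ be a large integer, which will be the number of blocks, and set
\[
w=\lceil4h/\alpha\rceil,\qquad b=2w,\qquad\kappa=\lfloor\alpha b\nu/32\rfloor.
\]
Choose a prime $p$ with $b\nu<p\leq2b\nu$ and a generator $\omega$ of $\F_p^*$. Let $F=\F_p(\theta)$ be an extension of degree $\kappa$. It can be constructed deterministically in time polynomial in $p$ and $\kappa$ \cite{shoup}. Messages are elements of $F$.

We first map the messages to a subspace-evasive set. Such sets are a standard tool in list decoding; see \cite{DL,evasive}. We need only subspaces of constant dimension, for which a dimension count suffices. The proof is in Appendix~\ref{app:evasive}.

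\begin{lemma}\label{le:evasive}
If $\kappa$ is sufficiently large in terms of $h$, there is an injective map $\phi\colon F\to F^4$, computable in polynomial time, such that the images of any $r\leq2h$ distinct elements span an $\F_p$-space of dimension at least $2r/3$. The first coordinate of $\phi(x)$ is $x$.
\end{lemma}

Identify $F^4$, linearly over $\F_p$, with the polynomials in $\F_p[X]$ of degree less than $4\kappa$. For such a polynomial $f$ and $0\leq j<\nu$, let
\[
f^{(j)}=\big(f(\omega^{jb}),f(\omega^{jb+1}),\ldots,f(\omega^{jb+b-1})\big)\in\F_p^b.
\]
The outer codeword of $x\in F$ is $(\phi(x)^{(j)})_{0\leq j<\nu}$. The two parts of the next lemma adapt the subspace design argument of \cite{GK} and the linear-algebraic decoder of \cite{GW}, respectively.

\begin{lemma}\label{le:outer}
\begin{enumerate}[label=(\roman*)]
\item Let $U,U'$ be distinct multisets of at most $h$ elements of $F$. The multisets $\{\phi(x)^{(j)}\mid x\in U\}$ and $\{\phi(x)^{(j)}\mid x\in U'\}$ are equal for at most $\alpha\nu$ indices $j$.\label{it:dist}
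\item Given sets $\mathcal L_0,\ldots,\mathcal L_{\nu-1}\subset\F_p^b$ of size at most $h$, one can find in polynomial time a list of at most $p^w$ messages that contains every $x$ with $\phi(x)^{(j)}\in\mathcal L_j$ for at least $\alpha\nu$ indices $j$.\label{it:list}
\end{enumerate}
\end{lemma}
\begin{proof}
For linearly independent polynomials $f_1,\ldots,f_d$ of degree less than $4\kappa$, the folded Wronskian
\[
W(X)=\det\big(f_a(\omega^{i}X)\big)_{1\leq a\leq d,\ 0\leq i<d}
\]
is nonzero and has degree less than $4\kappa d$. Indeed, a change of basis multiplies $W$ by a nonzero constant, so we may assume that the $f_a$ have distinct degrees. The leading coefficient of $W$ is then a nonzero multiple of the Vandermonde determinant of the elements $\omega^{\deg f_a}$, which are distinct because $4\kappa\leq p-1$.

For \ref{it:dist}, let $x_1,\ldots,x_r$ be the elements whose multiplicities in $U$ and $U'$ differ. Let $\mathcal S$ be the span of their images under $\phi$, and let $d=\dim\mathcal S$. Then $2r/3\leq d\leq2h\leq b/2$. Suppose that the two multisets are equal at $j$. Then no value occurs exactly once among $\phi(x_1)^{(j)},\ldots,\phi(x_r)^{(j)}$. So the map $f\mapsto f^{(j)}$ has rank at most $r/2\leq3d/4$ on $\mathcal S$, and its kernel has dimension at least $d/4$. Compute $W$ in a basis of $\mathcal S$ that extends a basis of this kernel. At least $d/4$ rows vanish at $X=\omega^{jb+u}$ for each $0\leq u\leq b-d$. Thus the index $j$ contributes at least $(b/2)(d/4)$ zeros of $W$, counted with multiplicity. Different indices contribute different points, so there are at most $32\kappa/b\leq\alpha\nu$ such indices.

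For \ref{it:list}, find polynomials $G_0,\ldots,G_{w-1}$ of degree at most $hb\nu/w$, not all zero, such that
\[
\sum_{i=0}^{w-1}G_i(\omega^{jb+u})\,y_{u+i}=0\quad\text{for all $j$, all $(y_0,\ldots,y_{b-1})\in\mathcal L_j$, and $0\leq u\leq b-w$.}
\]
They exist because this homogeneous linear system has at most $hb\nu$ equations and more than $hb\nu$ unknowns. Suppose $f^{(j)}\in\mathcal L_j$ for at least $\alpha\nu$ indices. Then $\sum_iG_i(X)f(\omega^iX)$ has at least $\alpha b\nu/2$ zeros, while its degree is less than $hb\nu/w+4\kappa\leq3\alpha b\nu/8$. So it vanishes identically. The polynomials $f$ satisfying this identity form an $\F_p$-space of dimension less than $w$, since $w$ independent solutions would have a zero Wronskian. Enumerate this space and keep the elements of the form $\phi(x)$.
\end{proof}

\subsection{Encoding and reconstruction}

By Lemma~\ref{le:inner}, there is a balanced $(h,\alpha n_0)$-separating set of at least $p^b$ strings of length
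\[
n_0=(1+o(1))\frac{2Lb\log p}{\alpha-\delta_h}\qquad(\nu\to\infty).
\]
Since $n_0=O(\log\nu)$, it can be found in time polynomial in $\nu$. Label $p^b$ of its strings by the elements of $\F_p^b$; they form the inner code. Encode $x\in F$ by concatenating the inner codewords labeled $\phi(x)^{(0)},\ldots,\phi(x)^{(\nu-1)}$. The resulting strings have length $n=\nu n_0$ and a common composition.

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
The encoding is injective by Lemma~\ref{le:outer}\ref{it:dist}. Its rate $(\kappa\log p)/(\nu n_0)$ tends to $\alpha(\alpha-\delta_h)/(64L)$, which has the stated form.

Let $U$ be a mixture, and let $U_j$ be the multiset of the blocks with index $j$ in its strings. We claim that $M_l(U)$ determines $P_i(U_j)$ whenever $l=jn_0+i$ and $i\in[n_0]$. If $i<n_0$, neither $l$ nor $n-l$ is a multiple of $n_0$. So length-$l$ prefixes have positive excess and length-$l$ suffixes have negative excess. We obtain $P_i(U_j)$ by keeping the compositions of positive excess and subtracting $j$ times the composition of an inner codeword. If $i=n_0$, then $P_i(U_j)$ depends only on $|U|=|M_l(U)|/2$.

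For distinct mixtures $U,U'$, Lemma~\ref{le:outer}\ref{it:dist} shows that $U_j\neq U'_j$ for at least $(1-\alpha)\nu$ indices $j$. For each of these, $P_i(U_j)\neq P_i(U'_j)$ for more than $(1-\alpha)n_0$ values of $i$. By the claim,
\begin{align}
d(M(U),M(U'))>(1-\alpha)^2n\geq(1-2\alpha)n=2\tau n.\label{eq:distance}
\end{align}

Now let $Y$ be a readout with $d(Y,M(U))\leq\tau n$. The decoder has three steps.
\begin{enumerate}
\item For each $j$ and $i$, apply the rule above to $Y_{jn_0+i}$ to obtain an estimate of $P_i(U_j)$, or an erasure if the rule does not apply. By exhaustive search, find a mixture of inner codewords that agrees with the largest number of the $n_0$ estimates for block $j$. Let $\mathcal L_j$ be the set of its labels.
\item Apply Lemma~\ref{le:outer}\ref{it:list} to $\mathcal L_0,\ldots,\mathcal L_{\nu-1}$.
\item Among the mixtures formed from the listed messages, output one whose prefix-suffix compositions are within distance $\tau n$ of $Y$.
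\end{enumerate}
The first step returns $U_j$ for every block with at most $(1-\alpha)n_0/2$ errors. The number of other blocks is at most $2\tau\nu/(1-\alpha)\leq(1-\alpha)\nu$. Hence at least $\alpha\nu$ blocks are decoded correctly, and the list contains the message of every string in $U$. So $U$ is a candidate in the third step, and by \eqref{eq:distance} it is the only one that qualifies. The two searches involve at most $(p^b+1)^h$ and $(p^w+1)^h$ candidates, and both numbers are polynomial in $n$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:efficient} is an asymptotic statement. The degree of the running time grows with $h$, and the construction applies only at lengths that are very large in terms of $h$.
\end{remark}

\section{Concluding remarks}\label{sec:end}

We have shown that the optimal rate for reconstructing $h$ strings of a common $q$-ary code from their prefix-suffix compositions has order $((\log h)/h)^{1/q}$. For large $h$, a fixed fraction $\tau<1/2$ of errors changes it by a factor of order $1-2\tau$. For fixed parameters, the same order in $h$ is attained with polynomial-time encoding and reconstruction.

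The leading constant is not determined here. In the binary case our bounds differ by a factor of $8$, and we do not know whether $R_2(h,0)\sqrt{h/\log h}$ converges. The exact rate for two binary strings, which lies between $0.63$ and $2/3$, is also unknown. Lastly, it would be useful to have codes of optimal order whose running time is polynomial in both $n$ and $h$.

\appendices

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Write $A=A_q(n,h,0)$ and $g(h)=((\log h)/h)^{1/q}$. All constants below depend only on $q$. Note that $A$ is nonincreasing in $h$, and that $ng(h)=O(1)$ for $h\geq n^{q+1}$.

Lemma~\ref{le:upper} with $t=0$ and $s=\lceil1/g(h)\rceil$ gives $\log A=O(ng(h)+\log n+\log h)$. This is the required upper bound when $h\leq n^{q+1}$. For larger $h$, monotonicity gives $\log A=O(\log n)$.

For the lower bound, the strings $1^j0^{n-j}$, $0\leq j\leq n$, have distinct compositions, so any mixture $U$ of them is determined by $M_n(U)$. Thus
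\begin{align}
\log A\geq\log(n+1).\label{eq:trivial}
\end{align}
This settles the case $h>n^{q+1}$. Choose $h_0$ such that $\delta_h\leq1/2$ for all $h\geq h_0$. By monotonicity, the bound for $h<h_0$ follows from the bound for $h_0$. So assume $h_0\leq h\leq n^{q+1}$.

Let $m=\lfloor(n-2)/(3L)\rfloor$ and $n'=mL$. If $m\geq1$, Lemma~\ref{le:random} with $T=\Sigma^{n'}$ and $a=n'$ yields an $(h,n')$-separating set of at least $\lfloor2^{m/4-1/2}/(16h)\rfloor$ strings. Replace each of its strings $\bm u$ by $1^{n'+1}\bm u\,0^{n-2n'-1}$, which ends in at least $n'+1$ zeros. For $l\leq2n'+1$, every length-$l$ prefix has at least $\min\{l,n'+1\}$ ones, and every length-$l$ suffix has fewer. So the readout determines the prefix compositions at these lengths, and they determine the mixture. It follows that
\[
\log A\geq m/4-\log h-6,
\]
an inequality that is trivial when $m=0$ or the set is empty. Since $ng(h)=O(m+1)$ and $\log h=O(\log n)$, we obtain $ng(h)=O(\log A+\log n)$. Together with \eqref{eq:trivial}, this proves the lower bound.

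\section{Proof of Lemma~\ref{le:evasive}}\label{app:evasive}

Let $D=(24h^3)^{6h}$ and assume $\kappa\geq D^{6h}$. Define
\[
g_i(X)=\sum_{j=0}^{2h-1}\theta^{D^{2h(i-1)+j}}X^j\quad(i=1,2,3),\qquad\phi(x)=(x,g_1(x),g_2(x),g_3(x)).
\]
Let $x_1,\ldots,x_r\in F$ be distinct, with $r\leq2h$. Let $\rho$ be the dimension of the space of $\F_p$-linear relations among $\phi(x_1),\ldots,\phi(x_r)$. We must show that $\rho\leq r/3$, so suppose that $\rho>r/3$.

Each of the three vectors $(g_i(x_a))_{a\in[r]}$ satisfies these relations. It therefore lies in the $F$-span of the columns of a fixed $r\times(r-\rho)$ matrix $B$ over $\F_p$. Put $d_a=\prod_{c\neq a}(x_a-x_c)\neq0$, and write $(g_i(x_a))_{a\in[r]}=(d_1\cdots d_r)B\bm y_i$ with $\bm y_i\in F^{r-\rho}$. By Lagrange interpolation,
\[
g_i(X)=\sum_{a=1}^r(B\bm y_i)_a\prod_{c\neq a}\big(d_c(X-x_c)\big)+v_i(X)\prod_{a=1}^r(X-x_a),
\]
where $v_i\in F[X]$ has degree less than $2h-r$. This expresses the $6h$ coefficients of $g_1,g_2,g_3$ as the values of polynomials $\Phi_0,\ldots,\Phi_{6h-1}$ over $\F_p$, each of degree at most $4h^2$, at the $x_a$, the entries of the $\bm y_i$, and the coefficients of the $v_i$. We number them so that $\Phi_k$ takes the value $\theta^{D^k}$. The number of variables is
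\[
r+3(r-\rho)+3(2h-r)=6h+r-3\rho\leq6h-1.
\]

Consider the $D^{6h}$ products $\prod_k\Phi_k^{n_k}$ with $0\leq n_k<D$. Each has degree less than $24h^3D$, so they lie in an $\F_p$-space of dimension at most $(24h^3D)^{6h-1}<D^{6h}$. Hence some nontrivial $\F_p$-linear combination of them is identically zero. Under the above evaluation, the products become the powers $\theta^{\sum_kn_kD^k}$, whose exponents are distinct and less than $D^{6h}\leq\kappa$. These powers are linearly independent over $\F_p$ because $\theta$ has degree $\kappa$. This contradiction proves the lemma.

\end{document}
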